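\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ror}{\hat R^{\mathrm{or}}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Shuffling pulls total least squares\\ toward the orthogonal group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Total least squares is used in errors-in-variables regression because it is consistent. We ask whether it stays consistent when the correspondence between the rows must also be estimated. In fixed dimension, with isotropic noise of fixed size and any designs of condition number one, it is consistent up to rotation if and only if the true coefficient matrix is orthogonal. For small noise we bound its error from above and below, design by design, in terms of nearest-neighbor distances. For random designs we compute the leading bias exactly. In dimension $p\ge3$ the bias overtakes the sampling error at noise level $n^{-3/(2p+2)}$, where almost all rows are still matched correctly.
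\end{abstract}

\section{Introduction}\label{s:intro}

Aligning two point clouds involves two unknowns: which point corresponds to which, and the map that carries one cloud onto the other. In image registration and in the alignment of embeddings the map is often the more valuable of the two, since it can be applied to new points.

Suppose first that the correspondence is known and both clouds are noisy, so that $Y_1=X+E_1$ and $Y_2=XR+E_2$, with a latent design $X\in\mathbb R^{n\times p}$ and a coefficient matrix $R\in\mathbb R^{p\times p}$. Ordinary least squares (OLS) then shrinks $R$ toward zero. Total least squares (TLS) removes this bias and is consistent under isotropic noise.

For this reason \citet{WS22} adopted TLS for the shuffled model
\begin{equation}\label{eq:model}
Y_1=X+E_1,\qquad Y_2=\Pi^*XR+E_2,
\end{equation}
where $\Pi^*$ is an unknown permutation matrix. They choose the permutation $\hat\Pi$ with the smallest TLS residual and bound its Procrustes loss. They also remark that $R$ can then be estimated by running TLS on the matched rows, but they do not study the resulting estimate $\hat R$.

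We ask whether $\hat R$ keeps the property for which TLS was chosen. There is reason for doubt. TLS infers from its own residuals how much attenuation to undo, and a search over permutations makes the residuals too small. We show that the outcome is a different kind of attenuation, directed toward the orthogonal group, and we determine its size.

\subsection{Contributions}

Throughout, $p$ is fixed and $\sigma$ is the standard deviation of the noise.

At fixed $\sigma$ we prove a dichotomy for every sequence of designs with condition number one. If $R$ is orthogonal, then $\hat R$ is $\sqrt n$-consistent up to rotation. Otherwise its error stays above a multiple of $\min\{\sigma^2,1\}$ times the distance from $R$ to the orthogonal group (Theorem~\ref{t:fixed}). For small $\sigma$ we give finite-sample upper and lower bounds on the error. Both depend on the design only through a weighted count of the rows that have a neighbor within distance of order $\sigma$ (Theorem~\ref{t:design}).

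For random designs with $n\sigma^p\to0$ we compute the leading bias of the whole matrix $\hat R$, including its constant (Theorem~\ref{t:sparse}). This yields a new threshold, $\sigma=n^{-3/(2p+2)}$, for $\hat R$ to behave as if the correspondence were known (Corollary~\ref{c:threshold}). For $p\ge3$ it lies strictly between the thresholds for exact and almost exact matching, and it is absent when $R$ is orthogonal. Finally, when $n\sigma^p\to\infty$ and $\sigma\to0$, shuffled TLS and shuffled OLS distort second moments by the same leading term (Theorem~\ref{t:dense}).

\subsection{Organization}

Section~\ref{s:background} reviews earlier work, and Section~\ref{s:problem} gives the assumptions and the loss. The results are stated and interpreted in Section~\ref{s:main}, and their limits are discussed in Section~\ref{s:disc}. Appendix~\ref{a:proofs} proves them from the lemmas in Appendix~\ref{a:lemmas}.

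\section{Background and Related Work}\label{s:background}

We write $\mathcal P_n$ for the permutation matrices and $\mathcal O(p)$ for the orthogonal group. The rows of $X,Y_1,Y_2$ are the row vectors $x_i,y_{1i},y_{2i}$, and row $i$ of $\Pi Y_1$ is $y_{1\pi(i)}$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Singular values are $s_1\ge s_2\ge\cdots$. For $S\in\mathbb R^{p\times p}$ put
\[
T_S=S^TS,\qquad G_S=(I+T_S)^{-1},\qquad M_S=SG_S,
\]
and abbreviate $T=T_R$ and $\hat T=T_{\hat R}$. Positive constants $c,C$ may change between occurrences and never depend on $n$, $\sigma$ or a fixed design $X$. ``With high probability'' means with probability tending to one.

\subsection{Total Least Squares and Errors-in-Variables}

For a given pairing $\Pi$, TLS minimizes $\|\Pi Y_1-\hat X\|_F^2+\|Y_2-\hat XS\|_F^2$ over $\hat X$ and $S$ \citep{GL80}. Minimizing over $\hat X$ leaves $n\tr D(\Pi,S)$, where
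\begin{equation}\label{eq:D}
D(\Pi,S)=\frac1n\,G_S^{1/2}(Y_2-\Pi Y_1S)^T(Y_2-\Pi Y_1S)\,G_S^{1/2}
\end{equation}
is the residual covariance. The infimum of $n\tr D(\Pi,S)$ over $S$ equals $\sum_{k>p}s_k^2([Y_2|\Pi Y_1])$. We call the minimizer for $\Pi=\Pi^*$ the \emph{oracle} estimate $\Ror$. Its consistency and asymptotic normality under isotropic noise are due to \citet{G81}.

\subsection{Latent Permutation Estimation}

Much of the literature concerns the permutation. For $R=I$, \citet{CD16} find the separation between rows needed to recover it. For Gaussian points in fixed dimension, \citet{KN22} locate exact recovery at $\sigma\asymp n^{-2/p}$ and almost exact recovery at $\sigma\asymp n^{-1/p}$, and \citet{SO24} treat other distributions. We borrow two devices from these last two papers: counting the cycles that improve on the truth, and building lower bounds from disjoint close pairs. An unknown orthogonal $R$ is considered by \citet{WWXY22}, \citet{EGMM24} and \citet{NSX26}.

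The closest result on the coefficients is Theorem~1 of \citet{APZ17}. With one Gaussian covariate, observed without noise, they show that shuffled OLS inflates the slope. In higher dimensions their evidence is numerical. Also for noiseless designs, \citet{PWC17} bound the prediction error, \citet{SBL20} estimate the coefficients under sparse mismatch, and \citet{GWX26} find the noise level at which the coefficient vector of a scalar response can be estimated. \citet{GKM26} allow noise in both clouds. Their map is a scalar dilation with a shift, which rescales the noise as well, and they estimate it without matching.

That maximizing over latent labels can bias the remaining parameters is an old observation in clustering \citep{BW78}, and it has been seen numerically in particle tracking \citep{CKKVZ10}. We know of no earlier analysis of the coefficient estimate of shuffled TLS.

\section{Problem Setting and Evaluation Criteria}\label{s:problem}

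\subsection{Problem Setting and Estimator}

We study
\begin{equation}\label{eq:est}
(\hat\Pi,\hat R)\in\argmin_{\Pi\in\mathcal P_n,\;S\in\mathbb R^{p\times p}}\tr D(\Pi,S),
\end{equation}
so $\hat\Pi$ is the estimator of \citet{WS22}. For $n\ge2p$ and nondegenerate Gaussian noise a minimizer exists almost surely, because for each $\Pi$ the leading $p$-dimensional right singular subspace of $[\Pi Y_1|Y_2]$ is almost surely the graph of a matrix. Our results hold for any measurable choice of minimizer.

\begin{assumption}\label{a:X}
(Fixed Design) $X$ is deterministic and $X^TX=nI$.
\end{assumption}
\begin{assumption}\label{a:R}
(Coefficient Matrix) The singular values of $R$ lie in $[1/K,K]$ for some $K\ge1$.
\end{assumption}
\begin{assumption}\label{a:E}
(Noise Variables) $E_1=\sigma Z_1$ and $E_2=\sigma Z_2$, where $\sigma>0$ and the entries of $Z_1,Z_2$ are independent standard Gaussians.
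\end{assumption}
\begin{assumption}\label{a:f}
(Random Design) The rows of $X$ are i.i.d.\ and independent of the noise, with a density satisfying $f(x)\le C_fe^{-c_f|x|^2}$ for some $c_f,C_f>0$. We put $\Omega=\E\,x_1^Tx_1$.
\end{assumption}

Assumptions~\ref{a:X} and~\ref{a:f} are alternatives. The first is the condition-number assumption of \citet{WS22}, after a common rescaling of $Y_1$ and $Y_2$ that does not change $\hat R$. Their signal-to-noise ratio is then $\sigma^{-2}$. The second covers Gaussian designs and all bounded densities with compact support, with no restriction on the condition number. Assumption~\ref{a:E} makes the oracle consistent, so any inconsistency is caused by the shuffle. In asymptotic statements $R$ and $f$ are fixed.

\subsection{Evaluation Metric}

If $\Pi X=XQ$ for a permutation $\Pi$ and an orthogonal $Q$, the data cannot distinguish $R$ from $QR$. Upper bounds for general designs must therefore allow a rotation, and we use the Procrustes distance
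\[
\ell(\hat R,R)=\min_{Q\in\mathcal O(p)}\|Q\hat R-R\|_F .
\]
A lower bound on $\ell$ also bounds $\|\hat R-R\|_F$ from below. We measure the departure of $R$ from orthogonality by
\[
\delta_-=\min_k|s_k(R)-1|,\qquad \delta_+=\max_k|s_k(R)-1| .
\]
The design enters through its \emph{crowding} at scale $h$,
\[
\theta(h)=\frac1n\sum_{i=1}^n e^{-d_i^2/h^2},\qquad d_i=\min_{j\ne i}|x_i-x_j| .
\]

The case $p=1$ shows why orthogonality matters. There the TLS slope $S$ for the pairing $\Pi$ satisfies
\[
|S|-\frac1{|S|}=\frac{|Y_2|^2-|Y_1|^2}{|Y_2^T\Pi Y_1|}.
\]
The numerator does not depend on $\Pi$, and $\hat\Pi$ maximizes the denominator. Hence $|\hat R|$ always lies between $|\Ror|$ and $1$. For $p\ge2$ the best pairing depends on $S$, and this argument is no longer available.

\section{Main Results}\label{s:main}

\subsection{Fixed Designs}

The first result answers the question of consistency.

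\begin{thm}\label{t:fixed}
Fix $\sigma>0$ and let $n\to\infty$ along any sequence of designs, under Assumptions~\ref{a:X}--\ref{a:E}.
\begin{enumerate}
\item[(a)] If $R\notin\mathcal O(p)$, then with high probability
\[
\ell(\hat R,R)\ge c\,\delta_+\min\{\sigma^2,1\},
\]
where $c>0$ depends only on $p$ and $K$.
\item[(b)] If $R\in\mathcal O(p)$, then $\ell(\hat R,R)=O_P(n^{-1/2})$. If in addition the empirical law of the $x_i$ converges weakly to a law $\mu$ that is preserved by no orthogonal matrix other than $I$, then $\hat R\to R$ in probability.
\end{enumerate}
\end{thm}

The simulations of \citet{WS22} take $R$ to be a rotation, which is the exceptional case. What makes it exceptional is that $R$ carries the law of one noise to the law of the other. For correlated noise, which their model allows, the same mechanism can make it better to discard a known correspondence.

\begin{prop}\label{p:aniso}
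Keep Assumptions~\ref{a:X} and~\ref{a:R}, and let the rows of $E_1,E_2$ be i.i.d.\ $N(0,\Sigma)$, where $\Sigma$ is fixed and positive definite and $R^T\Sigma R=\Sigma$. Suppose the empirical law of the $x_i$ converges weakly to $\mu$, and that $\mu*N(0,\Sigma)$ is preserved by no invertible matrix other than $I$. Then $\hat R\to R$ in probability, whereas $\Ror$ is inconsistent unless $R\Sigma=\Sigma R$.
\end{prop}

An example is $R=\Sigma^{-1/2}Q\Sigma^{1/2}$ with an orthogonal $Q$ that does not commute with $\Sigma$. We now return to isotropic noise and bound the error for a given $n$ and $X$.

\begin{thm}\label{t:design}
Let $\eta\in(0,1)$. There are $c,C>0$, depending only on $p,K,\eta$, such that under Assumptions~\ref{a:X}--\ref{a:E}, for $n\ge C$ and $\sigma\le c$, with probability at least $1-\eta$,
\begin{equation}\label{eq:twosided}
c\,\delta_-\,\sigma^2\theta(c\sigma)-\frac{C\sigma}{\sqrt n}
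\;\le\;\ell(\hat R,R)\;\le\;
C\delta_+\,\sigma^2\theta(C\sigma)+\frac{C\sigma}{\sqrt n}.
\end{equation}
\end{thm}

The term $\sigma/\sqrt n$ is the error of the oracle. The other term is the price of the shuffle: the departure from orthogonality, times the noise variance, times the fraction of crowded rows. When $\delta_-\asymp\delta_+$, as for a rotation combined with a dilation, this term is the same on both sides up to constant factors outside and inside $\theta$. The upper bound does not require $\hat\Pi$ to be close to $\Pi^*$, and for a symmetric design it need not be.

If every row of $X$ is repeated, then $\theta=1$, and the price dominates once $\delta_-\sigma\gg n^{-1/2}$. If instead the rows are $cn^{-1/p}$-separated, as on a grid, then the oracle rate persists until $\sigma$ reaches a small multiple of $n^{-1/p}/\sqrt{\log n}$.

\subsection{Random Designs}

Now let $\sigma=\sigma_n\to0$ and put $\lambda=n\sigma^p$. This is the order of the number of other rows within distance $\sigma$ of a typical row. Define
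\[
b=\kappa_p\sqrt{\det(I+T^{-1})}\int f^2,\qquad
\kappa_p=\frac{\pi^{p/2}\,p!}{(p+2)\,\Gamma(p/2+1)^2}.
\]
The next result describes $\hat R$ itself, with no rotation allowed.

\begin{thm}\label{t:sparse}
Let Assumptions~\ref{a:R}--\ref{a:f} hold and let $\lambda\to0$.
\begin{enumerate}
\item[(a)] The permutations $\hat\Pi$ and $\Pi^*$ differ in $O_P(n\lambda)$ rows, and
\begin{equation}\label{eq:bias}
\hat R-\Ror=\frac b2\,n\sigma^{p+2}\,\Omega^{-1}(R^{-T}-R)+o_P\Big(n\sigma^{p+2}+\frac{\sigma}{\sqrt n}\Big).
\end{equation}
\item[(b)] If $R\in\mathcal O(p)$ and $\lambda\le n^{-\epsilon}$ for some $\epsilon>0$, then $\hat R-\Ror=o_P(\sigma/\sqrt n)$.
\end{enumerate}
\end{thm}

The map $R\mapsto(R+R^{-T})/2$ is one step of Newton's iteration for the orthogonal matrix nearest to $R$ \citep{H86}. When $\Omega=I$, \eqref{eq:bias} says that shuffling moves the estimate a fraction $bn\sigma^{p+2}$ of that step. To leading order the bias keeps the singular vectors and moves each singular value toward one.

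\begin{cor}\label{c:threshold}
Let $p\ge3$ and $\sigma\to0$, under Assumptions~\ref{a:R}--\ref{a:f}. If $n^{3/(2p+2)}\sigma\to\tau\in[0,\infty)$, then
\[
\frac{\sqrt n}{\sigma}(\hat R-R)\;\Rightarrow\;
\Omega^{-1/2}\mathcal Z\,(I+T)^{1/2}+\frac b2\,\tau^{p+1}\,\Omega^{-1}(R^{-T}-R),
\]
where $\mathcal Z$ is a $p\times p$ standard Gaussian matrix. If $\delta_->0$, then $\hat R-\Ror=o_P(\sigma/\sqrt n)$ if and only if $\sigma=o(n^{-3/(2p+2)})$.
\end{cor}

It is useful to compare this with the matching thresholds of \citet{KN22}. In terms of the signal-to-noise ratio $\sigma^{-2}$, for $p\ge3$,
\[
\underbrace{n^{2/p}}_{\text{almost exact matching}}\;\ll\;
\underbrace{n^{3/(p+1)}}_{\text{oracle limit law for }\hat R}\;\ll\;
\underbrace{n^{4/p}}_{\text{exact matching}} .
\]
Thus exact matching is more than is needed for the usual TLS confidence regions to be valid, and almost exact matching is not enough.

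The last result shows where the bias saturates. Let $\tilde R$ be the shuffled OLS estimate, obtained by minimizing $\|Y_2-\Pi Y_1S\|_F$ over $(\Pi,S)$, and let $\Omega_n=X^TX/n$.

\begin{thm}\label{t:dense}
Let Assumptions~\ref{a:R}--\ref{a:f} hold, with $\sigma\to0$ and $\lambda\to\infty$. Then both $S=\hat R$ and $S=\tilde R$ satisfy
\[
S^T\Omega_nS-R^T\Omega_nR=\sigma^2(I-S^TS)+o_P(\sigma^2)+O_P(\sigma/\sqrt n).
\]
If $\Omega=I$, the term $I-S^TS$ may be replaced by $I-T$.
\end{thm}

Under \eqref{eq:bias} the bias of the same quantity is $bn\sigma^{p+2}(I-T)$. So the form of the bias persists, while its size grows from $bn\sigma^{p+2}$ to $\sigma^2$. At that point TLS has no first-order advantage over OLS for this quantity.

\section{Discussion}\label{s:disc}

Estimating the correspondence by TLS biases the coefficients toward the orthogonal group, by an amount governed by the crowding of the design. This is a property of the estimator. If $\sigma$ is known and Assumption~\ref{a:X} holds, then $Y_2^TY_2/n-\sigma^2I$ estimates $T$ at the oracle rate with no matching at all, in the spirit of the moment estimators of \citet{APZ17}.

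Several cases remain open. We have no exact constant when $\lambda$ tends to a positive limit. The lower bound of Theorem~\ref{t:design} is empty when some singular value of $R$ equals one, although Theorems~\ref{t:fixed}, \ref{t:sparse} and~\ref{t:dense} cover such matrices. Outside the regime $\lambda\to0$ we give no rate for the orthogonal factor of $\hat R$. Finally, our constants depend on $p$, and our results concern the global minimizer \eqref{eq:est}, which the alternating algorithms of \citet{WS22} need not find.

\begin{thebibliography}{99}\small
\bibitem[Abid et al.(2017)]{APZ17} A. Abid, A. Poon and J. Zou. Linear regression with shuffled labels. arXiv:1705.01342, 2017.
\bibitem[Bryant and Williamson(1978)]{BW78} P. Bryant and J. A. Williamson. Asymptotic behaviour of classification maximum likelihood estimates. \emph{Biometrika} 65, 1978.
\bibitem[Chertkov et al.(2010)]{CKKVZ10} M. Chertkov, L. Kroc, F. Krzakala, M. Vergassola and L. Zdeborov\'a. Inference in particle tracking experiments by passing messages between images. \emph{PNAS} 107, 2010.
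\bibitem[Collier and Dalalyan(2016)]{CD16} O. Collier and A. S. Dalalyan. Minimax rates in permutation estimation for feature matching. \emph{JMLR} 17, 2016.
\bibitem[Even et al.(2024)]{EGMM24} M. Even, L. Ganassali, J. Maier and L. Massouli\'e. Aligning embeddings and geometric random graphs: informational results and computational approaches for the Procrustes--Wasserstein problem. arXiv:2405.14532, 2024.
\bibitem[Galstyan et al.(2026)]{GKM26} T. Galstyan, A. Karagulyan and A. Minasyan. Exact permutation recovery under unknown scalar affine transformation. arXiv:2607.08628, 2026.
\bibitem[Gleser(1981)]{G81} L. J. Gleser. Estimation in a multivariate ``errors in variables'' regression model: large sample results. \emph{Ann. Statist.} 9, 1981.
\bibitem[Golub and Van Loan(1980)]{GL80} G. H. Golub and C. F. Van Loan. An analysis of the total least squares problem. \emph{SIAM J. Numer. Anal.} 17, 1980.
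\bibitem[Gong et al.(2026)]{GWX26} S. Gong, Y. Wu and J. Xu. The broken-sample problem revisited II: detecting hidden linear dependencies. arXiv:2611.29186, 2026.
\bibitem[Higham(1986)]{H86} N. J. Higham. Computing the polar decomposition---with applications. \emph{SIAM J. Sci. Statist. Comput.} 7, 1986.
\bibitem[Kunisky and Niles-Weed(2022)]{KN22} D. Kunisky and J. Niles-Weed. Strong recovery of geometric planted matchings. \emph{SODA}, 2022. arXiv:2107.05567.
\bibitem[Niu et al.(2026)]{NSX26} X. Niu, T. Schramm and J. Xu. High-dimensional Procrustes matching via tree counts. arXiv:2607.08538, 2026.
\bibitem[Pananjady et al.(2017)]{PWC17} A. Pananjady, M. J. Wainwright and T. A. Courtade. Denoising linear models with permuted data. arXiv:1704.07461, 2017.
\bibitem[Schwengber and Oliveira(2024)]{SO24} L. da Rocha Schwengber and R. I. Oliveira. Geometric planted matchings beyond the Gaussian model. arXiv:2403.17469, 2024.
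\bibitem[Slawski et al.(2019)]{SBL20} M. Slawski, E. Ben-David and P. Li. A two-stage approach to multivariate linear regression with sparsely mismatched data. arXiv:1907.07148, 2019.
\bibitem[Wang et al.(2022)]{WWXY22} H. Wang, Y. Wu, J. Xu and I. Yolou. Random graph matching in geometric models: the case of complete graphs. \emph{COLT}, 2022.
\bibitem[Wang and Sussman(2022)]{WS22} Q. Wang and D. Sussman. Shuffled total least squares. arXiv:2209.01066, 2022.
\end{thebibliography}

\appendix

\section{Proofs of the Main Results}\label{a:proofs}

The proofs rest on the fact that the Gram matrices of $Y_1$ and $Y_2$ do not depend on the pairing. Through the normal equations, this ties the error of $\hat R$ to the \emph{overfit}
\[
F=\sigma^2I-\hat D,\qquad \hat D=D(\hat\Pi,\hat R).
\]
Theorems~\ref{t:fixed}, \ref{t:design} and~\ref{t:dense} follow from estimates of $F$. For Theorem~\ref{t:sparse} we describe $\hat\Pi$ directly and show that transpositions produce the leading term.

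Relabeling the rows of $Y_2$, we take $\Pi^*=I$. Put
\[
A=\tfrac1nY_1^TY_1,\qquad B=\tfrac1nY_2^TY_2,\qquad N_\Pi=\tfrac1n(\Pi Y_1)^TY_2 .
\]
Under Assumption~\ref{a:E}, write $A=\Omega_n+\sigma^2I+\xi_1$ and $B=R^T\Omega_nR+\sigma^2I+\xi_2$. For either type of design,
\begin{equation}\label{eq:basic}
\E\|\xi_k\|_F^2\le \frac{C(\sigma^2+\sigma^4)}{n},\qquad
\tr\hat D\le\tr D(I,R)\sim\frac{\sigma^2}{n}\chi^2_{np}.
\end{equation}
Let $\mathcal L_S(H)=G_S^{1/2}(H-T_SHT_S)G_S^{1/2}$, so that $\mathcal L_S(I)=I-T_S$. Lemma~\ref{l:normal} states that $B-\hat R^TA\hat R=\mathcal L_{\hat R}(\hat D)$, which rearranges to
\begin{equation}\label{eq:key}
\hat R^T\Omega_n\hat R-R^T\Omega_nR=\mathcal L_{\hat R}(F)+\xi_2-\hat R^T\xi_1\hat R .
\end{equation}
Let $v_1,\dots,v_p$ be orthonormal eigenvectors of $\hat T$, with eigenvalues $t_1\ge\dots\ge t_p$, and put $F_k=v_k^TFv_k$. Then
\begin{equation}\label{eq:L}
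v_k^T\mathcal L_{\hat R}(F)v_k=(1-t_k)F_k,\qquad
\|\mathcal L_S(H)\|\le(1+\|T_S\|)\,\|T_S-I\|\,\|H\|,
\end{equation}
the latter because $H-T_SHT_S=(I-T_S)H+T_SH(I-T_S)$. By the polar decomposition, $\ell=\ell(\hat R,R)$ satisfies
\begin{equation}\label{eq:loss}
\ell\le\|\hat T^{1/2}-T^{1/2}\|_F\le K\|\hat T-T\|_F,\qquad
\|\hat T-T\|_F\le(2K+\ell)\,\ell .
\end{equation}

Finally, $n\tr D(\Pi,S)$ depends on $\Pi$ only through $-2\sum_iy_{1\pi(i)}M_Sy_{2i}^T$. For a pair $i\ne j$ write $\Delta_1=y_{1i}-y_{1j}$ and $\Delta_2=y_{2i}-y_{2j}$. Transposing two fixed points $i,j$ of a permutation
\begin{equation}\label{eq:swap}
\text{adds }\;2\Delta_1M_S\Delta_2^T\;\text{ to }n\tr D(\Pi,S)
\quad\text{and}\quad-\Delta_1^T\Delta_2\;\text{ to }nN_\Pi .
\end{equation}

\subsection{Proof of Theorem~\ref{t:fixed} and Proposition~\ref{p:aniso}}

Write $R=OT^{1/2}$ with $O$ orthogonal, and $r_k=s_k(R)$. Lemma~\ref{l:couple}, applied to $E_2$ and $E_1O$, gives a permutation for which $Y_2-\Pi Y_1R$ differs from $E_2(I-T^{1/2})$ by $o_P(\sqrt n)$ in Frobenius norm. Hence
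\begin{equation}\label{eq:sync}
\tr\hat D\le\sigma^2\sum_{k=1}^p\frac{(r_k-1)^2}{1+r_k^2}+o_P(1).
\end{equation}

(a) Each summand in \eqref{eq:sync} is at most $1-2\gamma$, where $\gamma=K/(1+K^2)$. Choose $c_1\in(0,1]$ with $p(c_1K)^2\le\gamma/2$, and let $J=\{k:|r_k-1|\ge c_1\delta_+\}$. This set is nonempty, and the summands outside it total at most $\gamma/2$. Since $\hat D\succeq0$,
\[
\sum_{k\in J}F_k\ge\sigma^2|J|-\tr\hat D\ge\sigma^2\big(2\gamma|J|-\gamma/2\big)-o_P(1).
\]
So with high probability $F_k\ge\gamma\sigma^2$ for some $k\in J$. By Weyl's inequality, $|1-t_k|\ge c_1\delta_+-\|\hat T-T\|$. On the event $\ell\le1$ the matrix $\hat R$ is bounded, and \eqref{eq:key} and \eqref{eq:L} give
\[
\|\hat T-T\|\ge\gamma\sigma^2\big(c_1\delta_+-\|\hat T-T\|\big)-o_P(1).
\]
Rearranging and using \eqref{eq:loss} proves (a) on this event. When $\ell>1$, the claim holds for any $c\le1/K$.

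(b) Now \eqref{eq:sync} gives $\hat D\to0$ in probability. By Lemma~\ref{l:bounded}, $\hat R$ and its inverse are bounded with high probability. Lemma~\ref{l:normal} and \eqref{eq:L} yield
\[
(1+\sigma^2)\|I-\hat T\|\le o_P(1)\,\|I-\hat T\|+O_P(n^{-1/2}),
\]
so $\ell=O_P(n^{-1/2})$.

For the second claim put $\nu=\mu*N(0,\sigma^2I)$, and write $\nu Q$ for the image of $\nu$ under $y\mapsto yQ$. The empirical laws of the rows of $Y_1$ and $Y_2$ converge weakly, in probability, to $\nu$ and $\nu R$. Every subsequence has a further subsequence along which all the above convergences hold almost surely. Along it $n^{-1}\|Y_2-\hat\Pi Y_1\hat R\|_F^2\to0$, so each limit point $Q$ of $\hat R$ is invertible and satisfies
\begin{equation}\label{eq:push}
\nu Q=\nu R .
\end{equation}
Since $\hat T\to I$, the matrix $Q$ is orthogonal. Cancelling the Gaussian factor from the characteristic functions gives $\mu Q=\mu R$, hence $Q=R$. This proves (b).

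In Proposition~\ref{p:aniso}, the matrices $E_2$ and $E_1R$ have the same law, so Lemma~\ref{l:couple} again gives $\hat D\to0$. The argument for \eqref{eq:push} applies with $\nu=\mu*N(0,\Sigma)$, and the hypothesis forces $Q=R$. For the oracle, $A\to I+\Sigma$, $B\to T+\Sigma$ and $N_I\to R$. If $\Ror\to R$, the normal equation \eqref{eq:riccati} becomes $R\Sigma-\Sigma R=0$ in the limit. \qed

\subsection{Proof of Theorem~\ref{t:design}}

We work on an event of probability at least $1-\eta$ on which $\|\xi_k\|\le C\sigma/\sqrt n$, $\tr\hat D\le2p\sigma^2$, and the conclusions of Lemmas~\ref{l:lower} and~\ref{l:upper} hold. The first two bounds give $\|F\|\le C\sigma^2$. For $n\ge C$ and $\sigma\le c$ they also imply, by Lemma~\ref{l:bounded}, that the singular values of $\hat R$ lie in $[1/K',K']$ for some $K'=K'(K)$. We use Lemma~\ref{l:upper} with this $K'$. By \eqref{eq:loss} it suffices to prove \eqref{eq:twosided} for $e=\|\hat T-T\|$.

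\emph{Lower bound.} Some $k$ has $F_k\ge\tr F/p$, and $|1-t_k|\ge\delta_--e$. By \eqref{eq:key} and \eqref{eq:L},
\[
e\ge(\delta_--e)\,(\tr F)_+/p-C\sigma/\sqrt n .
\]
As $\tr F/p\le\sigma^2\le1$, we get $2e\ge\delta_-\tr F/p-C\sigma/\sqrt n$. Now apply Lemma~\ref{l:lower}.

\emph{Upper bound.} Lemma~\ref{l:upper} with $H=I+vv^T$ gives $\tr F+v^TFv\le\sigma^2\varepsilon$ for every unit vector $v$, with $\varepsilon$ as defined there. Lemma~\ref{l:lower} gives $\tr F\ge-C\sigma^2/\sqrt n$. So the largest eigenvalue of $F$ is at most $C\sigma^2\varepsilon$, and the bound on the trace then gives $\|F\|\le C\sigma^2\varepsilon$. We claim that
\begin{equation}\label{eq:Fnorm}
\|F\|\le C\sigma^2\theta(C\sigma)+C\sigma/\sqrt n .
\end{equation}
If $\sigma\le(\log n)^{-1/2}$, this holds because $\sigma\sqrt{\log(n/\sigma)}\le C$. Otherwise, at least $n/2$ rows have $|x_i|^2\le2p$, and by a volume bound at most $(C/\sigma)^p\le n/4$ of them have $d_i\ge\sigma$. Thus $\theta(\sigma)\ge c$, and \eqref{eq:Fnorm} follows from $\|F\|\le C\sigma^2$.

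By \eqref{eq:key} and \eqref{eq:L}, $e\le C(\delta_++e)\|F\|+C\sigma/\sqrt n$. For $\sigma\le c$ we have $C\|F\|\le1/2$, and \eqref{eq:Fnorm} finishes the proof. \qed

\subsection{Proof of Theorem~\ref{t:sparse}}

Constants may now depend on $f$. By Lemma~\ref{l:local}, we may work on the event that $\hat R$ and $\Ror$ lie within $C_0\sigma$ of $R$. Put $\Psi=N_{\hat\Pi}-N_I$.

\emph{Step 1: improving cycles.} Let $\rho_i=1+|x_i|^2+|z_{1i}|^2+|z_{2i}|^2$, where $z_{ki}$ is row $i$ of $Z_k$, and let $\rho(V)=\sum_{i\in V}\rho_i$. Call a cycle $(i_1,\dots,i_k)$, $k\ge2$, \emph{improving for $S$} if its contribution to $\tr D(\cdot,S)$ is no larger than that of leaving its indices fixed. All nontrivial cycles of $\hat\pi$ are improving for $\hat R$.

If $\|S-R\|\le C_0\sigma$, then $|y_{2i}-y_{1i}S|^2\le C\sigma^2\rho_i$. A cycle that is improving for $S$, with vertex set $V$ and $i_{k+1}=i_1$, therefore has $\sum_l|y_{2i_l}-y_{1i_{l+1}}S|^2\le C\sigma^2\rho(V)$. Since $S^{-1}$ is bounded, the triangle inequality gives
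\begin{equation}\label{eq:short}
\sum_{l=1}^k|x_{i_{l+1}}-x_{i_l}|^2\le C_2\sigma^2\rho(V).
\end{equation}
The same bound, with a larger constant, holds for the increments of $y_1$ and $y_2$. The contribution of the cycle to $n(N_\Pi-N_I)$ is
\begin{equation}\label{eq:contrib}
\sum_{l}(y_{1i_{l+1}}-y_{1i_l})^T(y_{2i_l}-y_{2i_1}),
\end{equation}
whose norm is at most $Ck\sigma^2\rho(V)\le C\sigma^2\rho(V)^2$.

Call a set $V$ \emph{tight} if it has a spanning tree whose edges satisfy $\sum|x_i-x_j|^2\le2C_2\sigma^2\rho(V)$. The vertex set of a cycle satisfying \eqref{eq:short} is tight, and so is the union of two such sets that intersect. Lemma~\ref{l:tight} gives
\begin{equation}\label{eq:tightsum}
\sum_{V\text{ tight},\,|V|\ge2}\rho(V)^3=O_P(n\lambda),\qquad
\sum_{V\text{ tight},\,|V|\ge3}\rho(V)^3=O_P(n\lambda^2).
\end{equation}
The first sum bounds the number of mismatched rows.

\emph{Step 2: reduction to pairs.} Choose $C_1$ with $\|M_{\hat R}-M_R\|\le C_1\sigma$. Call a pair \emph{borderline} if $|\Delta_1M_R\Delta_2^T|\le C_1\sigma|\Delta_1||\Delta_2|$, and set
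\begin{equation}\label{eq:psi}
\psi_{ij}=-\Delta_1^T\Delta_2\,\mathbf 1\{\Delta_1M_R\Delta_2^T<0\},\qquad
\chi_{ij}=|\Delta_1||\Delta_2|\,\mathbf 1\{\text{borderline}\}.
\end{equation}
For a pair that is not borderline, $\Delta_1M_S\Delta_2^T$ has the same nonzero sign at $S=R$ and $S=\hat R$. If the pair is a transposition of $\hat\pi$, then by \eqref{eq:swap} this sign is negative and the pair contributes $\psi_{ij}$ to $n\Psi$.

Conversely, suppose the sign is negative but the pair is not a transposition of $\hat\pi$. By optimality $i$ and $j$ are not both fixed, so the pair meets another nontrivial cycle of $\hat\pi$. The union $V$ is tight, $|V|\ge3$, and $\|\psi_{ij}\|\le C\sigma^2\rho(V)$. Each $V$ arises from at most $|V|^2\le\rho(V)^2$ pairs. Including the cycles of length at least three, we obtain
\[
\Big\|n\Psi-\sum_{i<j}\psi_{ij}\Big\|\le2\sum_{i<j}\chi_{ij}+C\sigma^2\sum_{V\text{ tight},\,|V|\ge3}\rho(V)^3 .
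\]
By \eqref{eq:tightsum} and Lemma~\ref{l:pair},
\begin{equation}\label{eq:Psi}
\Psi=\frac b2\,n\sigma^{p+2}R^{-T}(I+T)+o_P\big(n\sigma^{p+2}+\sigma/\sqrt n\big).
\end{equation}

\emph{Step 3: linearization.} Let $\zeta=n^{-1}(Y_1+Y_2R^T)^T(Y_2-Y_1R)$ and $N=N_{\hat\Pi}$. The normal equation \eqref{eq:riccati} is equivalent to
\[
(A+\hat RN^T)(\hat R-R)-(\hat R-R)(B-N^TR)=\zeta+\Psi-R\Psi^TR .
\]
In probability, $A+\hat RN^T\to(I+RR^T)\Omega$ and $B-N^TR\to0$. With $\mathcal J=\Omega^{-1}(I+RR^T)^{-1}$ it follows that
\begin{equation}\label{eq:lin}
\hat R-R=\mathcal J(\zeta+\Psi-R\Psi^TR)+o_P\big(\|\zeta\|+\|\Psi-R\Psi^TR\|\big).
\end{equation}
The same holds for $\Ror$ with $\Psi=0$.

The matrix $Y_2-Y_1R$ has i.i.d.\ $N(0,\sigma^2(I+T))$ rows. It is independent of $Y_1+Y_2R^T=X(I+RR^T)+\sigma(Z_1+Z_2R^T)$, because the two Gaussian parts are uncorrelated. Conditioning on the latter matrix shows that $\zeta=O_P(\sigma/\sqrt n)$ and
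\begin{equation}\label{eq:clt}
\frac{\sqrt n}\sigma(\Ror-R)=\frac{\sqrt n}\sigma\mathcal J\zeta+o_P(1)\;\Rightarrow\;\Omega^{-1/2}\mathcal Z(I+T)^{1/2}.
\end{equation}
For $P=R^{-T}(I+T)$ one has $P-RP^TR=(I+RR^T)(R^{-T}-R)$. Substituting \eqref{eq:Psi} into \eqref{eq:lin} proves (a).

\emph{Step 4: the orthogonal case.} Multiplying $Y_2$ on the right by $R^T$, we may take $R=I$. By \eqref{eq:lin} and \eqref{eq:clt}, part (b) will follow from
\begin{equation}\label{eq:skew}
\Psi-\Psi^T=o_P\big(\|\hat R-I\|+\sigma/\sqrt n\big).
\end{equation}
Let $L=\log n$, join $i$ and $j$ when $|x_i-x_j|\le\sigma L$, and fix an integer $k_0>1/\epsilon$. The expected number of connected sets of size $k_0+1$ is $O(n(\lambda L^p)^{k_0})=o(1)$. So with high probability all components have at most $k_0$ vertices. With high probability the same is true of all tight sets, by Lemma~\ref{l:tight}, and $\max_i\rho_i\le CL$. Then \eqref{eq:short} shows that $\hat\pi$ maps each component to itself.

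Let $\pi_0$ maximize $\sum_iy_{1\pi(i)}y_{2i}^T$ within each component. It is almost surely unique. Put $\Psi_0=N_{\Pi_0}-N_I$. Given $X$, the contributions of different components to $n\Psi_0$ are independent, and by \eqref{eq:contrib} each has second moment at most $C\sigma^4L^4$. Exchanging $Y_1$ and $Y_2$ on a component preserves the conditional law, inverts $\pi_0$ there, and transposes the contribution. The antisymmetric parts are therefore centered. There are $O_P(n\lambda L^p)$ nontrivial components, so
\[
\Psi_0-\Psi_0^T=O_P\big(\sigma^2L^2\sqrt{\lambda L^p/n}\big)=o_P(\sigma/\sqrt n).
\]

It remains to compare $\Psi$ with $\Psi_0$. For distinct permutations $\pi,\pi'$ of a component, let $u_i=y_{1\pi(i)}-y_{1\pi'(i)}$ and $|u|^2=\sum_i|u_i|^2$. Call the component \emph{$t$-unstable} if $|\sum_iu_iy_{2i}^T|\le t\sigma|u|$ for some $\pi\ne\pi'$. Given $X$ and $Y_1$, this sum is Gaussian with standard deviation $\sigma|u|$, so a component is $t$-unstable with probability at most $Ct$. Apply Markov's inequality at the $O(L)$ dyadic values of $t$ in $[1/n,1]$. With high probability, for all $t\le1$, at most $2L^2(nt+1)$ components are $t$-unstable.

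Suppose $\hat\pi\ne\pi_0$ on a component, and take $(\pi,\pi')=(\pi_0,\hat\pi)$. The optimality of both permutations gives the first two inequalities in
\[
0\le\sum_iu_iy_{2i}^T\le\sum_iu_i(I-2M_{\hat R})y_{2i}^T\le C\|\hat R-I\|\,\sigma L\,|u| .
\]
The third holds because $\sum_iu_i=0$ and the $y_{2i}$ in a component lie within $C\sigma L$ of each other. So the component is $t$-unstable with $t=CL\|\hat R-I\|\le1$. Each such component changes $n\Psi$ by at most $C\sigma^2L^2$. Hence
\[
\|\Psi-\Psi_0\|\le C\sigma^2L^4\big(L\|\hat R-I\|+1/n\big).
\]
Since $\sigma\le n^{-1/p}$, this proves \eqref{eq:skew}. \qed

\subsection{Proof of Corollary~\ref{c:threshold}}

If $\sigma=O(n^{-3/(2p+2)})$ and $p\ge3$, then $\lambda\to0$. Also $(\sqrt n/\sigma)\,n\sigma^{p+2}=(n^{3/(2p+2)}\sigma)^{p+1}$. So \eqref{eq:bias} and \eqref{eq:clt} give the limit law and the ``if'' statement.

For the converse, suppose $\hat R-\Ror=o_P(\sigma/\sqrt n)$ along a subsequence with $\sigma\ge cn^{-3/(2p+2)}$. Passing to a further subsequence, either $\lambda\to0$, which contradicts \eqref{eq:bias}, or $\lambda\ge c$. The proof of \eqref{eq:clt} used only $\sigma\to0$, so in the second case $\hat R-R=O_P(\sigma/\sqrt n)$. As $\delta_->0$, \eqref{eq:key} and \eqref{eq:L} give $\tr F=O_P(\sigma/\sqrt n)$. This is $o_P(\sigma^2)$, because $\sigma\ge cn^{-1/p}$ and $p\ge3$.

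On the other hand, by Lebesgue's differentiation theorem $\Pr(d_1\le n^{-1/p})\to\int f(1-e^{-V_pf})>0$, where $V_p$ is the volume of the unit ball. Thus $\E\,\theta(c\sigma)$ is bounded away from zero. Since $\theta\le1$, Lemma~\ref{l:lower}, applied given $X$, shows that $\tr F\ge c\sigma^2$ with probability bounded away from zero. This is a contradiction. \qed

\subsection{Proof of Theorem~\ref{t:dense}}

Lemma~\ref{l:dense} gives $\hat D=o_P(\sigma^2)$, so $F=\sigma^2I+o_P(\sigma^2)$. By Lemma~\ref{l:bounded}, $\hat R$ is bounded with high probability, and \eqref{eq:key} is then the claim for $\hat R$.

For OLS, the normal equations say that $B-\tilde R^TA\tilde R$ is $1/n$ times the Gram matrix of the residuals. This matrix is positive semidefinite, so $\tilde R$ is bounded, and it is $o_P(\sigma^2)$ by Lemma~\ref{l:dense}. Substituting the expansions of $A$ and $B$ gives the claim for $\tilde R$. If $\Omega=I$, the claim itself implies $S^TS\to T$ in probability. \qed

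\section{Technical Lemmas}\label{a:lemmas}

The first two lemmas are deterministic.

\begin{lemma}\label{l:normal}
If $S$ minimizes $\tr D(\Pi,\cdot)$, then $B-S^TAS=\mathcal L_S(D(\Pi,S))$ and
\begin{equation}\label{eq:riccati}
N_\Pi-AS+SB-SN_\Pi^TS=0 .
\end{equation}
\end{lemma}
\begin{proof}
Put $W=(Y_2-\Pi Y_1S)G_S$ and $\hat X=\Pi Y_1+WS^T$. Then $Y_2=\hat XS+W$ and $\hat X(I+SS^T)=\Pi Y_1+Y_2S^T$, so $\hat X$ is the optimal latent matrix for $S$. Optimality of $S$ given $\hat X$ reads $\hat X^TW=0$. Equivalently $(\Pi Y_1+Y_2S^T)^T(Y_2-\Pi Y_1S)=0$, which is \eqref{eq:riccati}. The same orthogonality gives
\[
nA=\hat X^T\hat X+SW^TWS^T,\qquad nB=S^T\hat X^T\hat XS+W^TW .
\]
Eliminate $\hat X^T\hat X$ and use $W^TW=nG_S^{1/2}D(\Pi,S)G_S^{1/2}$.
\end{proof}

\begin{lemma}\label{l:bounded}
If the eigenvalues of $A$ and $B$ lie in $[a_0,a_1]\subset(0,\infty)$ and $\tr D(\Pi,S)\le a_0/4$, then the singular values of $S$ lie in $[1/K',K']$, where $K'$ depends only on $a_0$ and $a_1$.
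\end{lemma}
\begin{proof}
Let $\tan\alpha$ be a singular value, with $\alpha\in[0,\pi/2)$ and left and right singular vectors $u,v$. Then
\[
\frac{\sqrt{a_0}}2\ge\frac{|\cos\alpha\,Y_2v-\sin\alpha\,\Pi Y_1u|}{\sqrt n}
\ge\sqrt{a_0}\max\{\cos\alpha,\sin\alpha\}-\sqrt{a_1}\min\{\cos\alpha,\sin\alpha\}.
\]
This keeps $\alpha$ away from $0$ and $\pi/2$.
\end{proof}

\begin{lemma}\label{l:couple}
Let Assumption~\ref{a:X} hold, and let $E,E'$ be independent $n\times p$ matrices whose rows are i.i.d.\ from the same fixed Gaussian law. Then
\[
\frac1n\,\E\min_\Pi\big(\|X-\Pi X\|_F^2+\|E-\Pi E'\|_F^2\big)\to0 .
\]
\end{lemma}
\begin{proof}
Partition $\mathbb R^p$ into cubes of side $h$. Among the indices whose $x_i$ lie in the same cube, match the rows of $E$ and $E'$ optimally. In a cube with $m$ points this costs $m\,w(m)$ in expectation, where $w(m)$ is the mean squared $2$-Wasserstein distance between two independent empirical laws of size $m$. We have $w(m)\le w(1)$ and $w(m)\to0$. For any $m_0$ and $r$, the fraction of points in cubes with fewer than $m_0$ points is at most $p/r^2+Cm_0(1+r/h)^p/n$. The upper limit of the quantity in the lemma is therefore at most $ph^2+\sup_{m\ge m_0}w(m)+w(1)p/r^2$, which can be made arbitrarily small.
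\end{proof}

\begin{lemma}\label{l:lower}
Under Assumptions~\ref{a:R} and~\ref{a:E}, for any deterministic $X$, with probability at least $1-\eta$,
\[
\tr F\ge c\,\sigma^2\theta(c\sigma)-C\sigma^2/\sqrt{\eta n},
\]
where $c,C$ depend only on $p$ and $K$.
\end{lemma}
\begin{proof}
Form disjoint pairs by repeatedly pairing the two closest unpaired rows of $X$. Let $k(t)$ be the number of pairs of length at most $2t$. The rows outside these $k(t)$ pairs are more than $2t$ apart. So each of them with $d_i\le t$ has a nearest neighbor inside one of these pairs, and no two share such a neighbor. Hence $\#\{i:d_i\le t\}\le4k(t)$. Integrating over $t$, for every $h>0$,
\begin{equation}\label{eq:greedy}
\sum_{\text{pairs}}e^{-|x_i-x_j|^2/(4h^2)}\ge\frac n4\,\theta(h).
\end{equation}
For each pair let $g_{ij}=\min\{(-2\Delta_1M_R\Delta_2^T)_+,\sigma^2\}$. On the unit ball of $\mathbb R^{2p}$, the Gaussian vector $(\Delta_1,\Delta_2)/\sigma$ has density at least $ce^{-C|x_i-x_j|^2/\sigma^2}$. The integral of $\min\{(-2uM_Rv^T)_+,1\}$ over this ball is positive, and by compactness it is bounded below under Assumption~\ref{a:R}. So \eqref{eq:greedy} gives $\sum\E g_{ij}\ge cn\sigma^2\theta(c\sigma)$.

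Transpose the pairs with $g_{ij}>0$. By \eqref{eq:swap}, $n\tr\hat D\le n\tr D(I,R)-\sum g_{ij}$. The first term has mean $np\sigma^2$. Both terms have variance at most $Cn\sigma^4$, since the $g_{ij}$ are independent. Chebyshev's inequality completes the proof.
\end{proof}

\begin{lemma}\label{l:upper}
Let Assumptions~\ref{a:X}--\ref{a:E} hold with $\sigma\le1/2$, and let $K'\ge1$. With probability at least $1-\eta$,
\[
\tr\big(H\,D(\Pi,S)\big)\ge\sigma^2(\tr H-\varepsilon),\qquad
\varepsilon=C\theta(C\sigma)+C\sqrt{\log(n/\sigma)/n},
\]
simultaneously for all $\Pi$, all $S$ with singular values in $[1/K',K']$, and all $H$ with $I\preceq H\preceq2I$. Here $C$ depends only on $p,K,K',\eta$.
\end{lemma}
\begin{proof}
Fix $S$ and $H$, and let $\Phi=\min_\Pi\tr(HD(\Pi,S))$. We first bound $\E\Phi$. The vector $w_{ij}=(y_{2i}-y_{1j}S)G_S^{1/2}$ is $N(m_{ij},\sigma^2I)$, where $m_{ij}=(x_iR-x_jS)G_S^{1/2}$. Put $q_{ij}=w_{ij}Hw_{ij}^T$, so that $\E q_{ij}\ge\sigma^2\tr H$. Let $j(i)$ minimize $|m_{ij}|$ over $j$, and define
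\[
\tilde q_i=\frac{\sigma^2\tr H}{\E q_{ij(i)}}\,q_{ij(i)}\le q_{ij(i)} .
\]
Then
\begin{equation}\label{eq:minq}
\min_jq_{ij}\ge\tilde q_i-\sum_{j\ne j(i)}(\tilde q_i-q_{ij})_+ .
\end{equation}
The variable $\tilde q_i$ is the squared norm of a Gaussian vector, and $\E\tilde q_i=\sigma^2\tr H\le2p\sigma^2$. Thus $\Pr(\tilde q_i>t)\le Ce^{-ct/\sigma^2}$. Also $q_{ij}\ge|w_{ij}|^2$, so $\Pr(q_{ij}<|m_{ij}|^2/4)\le Ce^{-c|m_{ij}|^2/\sigma^2}$. By the Cauchy--Schwarz inequality,
\[
\E(\tilde q_i-q_{ij})_+\le(\E\tilde q_i^2)^{1/2}\Pr(\tilde q_i>q_{ij})^{1/2}\le C\sigma^2e^{-2c_3|m_{ij}|^2/\sigma^2}
\]
for some $c_3>0$.

Let $J=\{i:d_i\ge\sigma\}$, so that $n-|J|\le3n\theta(\sigma)$. For $j\ne j(i)$ we have $2|m_{ij}|\ge|m_{ij}-m_{ij(i)}|\ge cd_j$. For fixed $j$, the points $m_{ij}$ with $i\in J$ are $c\sigma$-separated, so $\sum_{i\in J}e^{-c_3|m_{ij}|^2/\sigma^2}\le C$. Therefore
\[
\sum_{i\in J}\sum_{j\ne j(i)}e^{-2c_3|m_{ij}|^2/\sigma^2}
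\le\sum_je^{-cd_j^2/\sigma^2}\sum_{i\in J}e^{-c_3|m_{ij}|^2/\sigma^2}\le Cn\theta(C\sigma).
\]
Since $n\Phi\ge\sum_{i\in J}\min_jq_{ij}$, \eqref{eq:minq} gives $\E\Phi\ge\sigma^2(\tr H-C\theta(C\sigma))$.

Next,
\[
\sqrt\Phi=\min_\Pi n^{-1/2}\big\|(Y_2-\Pi Y_1S)G_S^{1/2}H^{1/2}\big\|_F
\]
is a $C\sigma/\sqrt n$-Lipschitz function of $(Z_1,Z_2)$. The Gaussian Poincar\'e and concentration inequalities give $\sqrt\Phi\ge\sqrt{\E\Phi}-C\sigma(1+t)/\sqrt n$ with probability at least $1-e^{-t^2}$. With probability at least $1-\eta/2$ we have $\|Y_1\|_F+\|Y_2\|_F\le C\sqrt n$, and then $\sqrt\Phi$ is $C$-Lipschitz in $(S,H)$. The admissible $(S,H)$ have a net of mesh $\sigma/\sqrt n$ with at most $(C\sqrt n/\sigma)^{2p^2}$ points. Take a union bound over this net with $t=C\sqrt{\log(n/\sigma)}$, pass from the net to all $(S,H)$, and square.
\end{proof}

The remaining lemmas are under Assumptions~\ref{a:R}--\ref{a:f}, with $\sigma\to0$.

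\begin{lemma}\label{l:local}
There is $C_0$ such that $\|\Ror-R\|\le C_0\sigma$ with high probability. If $\lambda\to0$, the same holds for $\hat R$.
\end{lemma}
\begin{proof}
Let $(\Pi,S)$ be $(I,\Ror)$ or $(\hat\Pi,\hat R)$. With high probability $\tr D(\Pi,S)\le2p\sigma^2$, so $\|S\|\le K'$ by Lemma~\ref{l:bounded}, and
\begin{equation}\label{eq:fit}
\|XR-\Pi XS\|_F\le C\sigma\sqrt n .
\end{equation}
We claim that with high probability $\hat\pi$ has at least $n/2$ fixed points. Take a $\sigma$-net of $\{\|S\|\le K'\}$ of size at most $(C/\sigma)^{p^2}\le C(n/\lambda)^p$. Some $S'$ in the net also satisfies \eqref{eq:fit}, with a larger constant, so $|x_iR-x_{\hat\pi(i)}S'|\le C\sigma$ for all but $n/4$ indices. If $\hat\pi$ moves more than $n/2$ indices, at least $n/4$ of these pairs $(i,\hat\pi(i))$ have distinct entries. Each index lies in at most two of them, so $m=\lceil n/12\rceil$ of them are disjoint. Because $f$ is bounded, the probability that such an $S'$ and $m$ such disjoint pairs exist is at most
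\[
C(n/\lambda)^p\,\frac{n^{2m}}{m!}(C\sigma^p)^m\le C(n/\lambda)^p(C\lambda)^m\to0 .
\]

Choose $c>0$ with $\Pr(|x_1u|\le c)\le1/8$ for all unit column vectors $u$. Slabs form a VC class, so with high probability at most $n/4$ rows have $|x_iu|\le c$, for every $u$. Then any $n/2$ rows satisfy $\sum x_i^Tx_i\succeq(c^2n/4)I$. Restricting \eqref{eq:fit} to the fixed points of $\Pi$ gives $\|S-R\|\le C_0\sigma$.
\end{proof}

\begin{lemma}\label{l:tight}
For $k\ge2$, $\;\E\sum_{V\text{ tight},\,|V|=k}\rho(V)^3\le nC^k\lambda^{k-1}$.
\end{lemma}
\begin{proof}
Fix $V$ and a spanning tree, let $U=\sum_{\text{edges}}|x_i-x_j|^2$, and take $\alpha>0$ with $2\alpha<\min\{c_f,1/2\}$. Then
\[
\rho(V)^3\,\mathbf 1\{U\le2C_2\sigma^2\rho(V)\}\le C\exp\Big(2\alpha\rho(V)-\frac{\alpha U}{2C_2\sigma^2}\Big).
\]
The noise variables contribute a factor $C^k$ to the expectation of the right side. The function $f(x)e^{2\alpha|x|^2}$ is bounded and integrable, so integrating out the leaves one at a time bounds the expectation by $C^k\sigma^{p(k-1)}$. There are $\binom nkk^{k-2}\le(en)^k$ choices of $V$ and the tree.
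\end{proof}

\begin{lemma}\label{l:pair}
If $\lambda\to0$, the variables in \eqref{eq:psi} satisfy $n^{-1}\sum_{i<j}\chi_{ij}=o_P(n\sigma^{p+2})$ and
\[
\frac1n\sum_{i<j}\psi_{ij}=\frac b2\,n\sigma^{p+2}R^{-T}(I+T)+o_P\big(n\sigma^{p+2}+\sigma/\sqrt n\big).
\]
\end{lemma}
\begin{proof}
For the pair $\{1,2\}$ define $a=\Delta_1RG_R^{1/2}/\sigma$ and $a+w=\Delta_2G_R^{1/2}/\sigma$. Then $w\sim N(0,2I)$ is a function of the noise alone, and
\[
\Delta_1M_R\Delta_2^T=\sigma^2a(a+w)^T,\qquad
\Delta_1^T\Delta_2=\sigma^2R^{-T}G_R^{-1/2}\,a^T(a+w)\,G_R^{-1/2}.
\]
The density of $x_1-x_2$ is bounded and continuous, with value $\int f^2$ at zero. Hence the density of $a$ given the noise, divided by $\sigma^p$, is bounded and converges pointwise to
\[
|\det(RG_R^{1/2})|^{-1}\int f^2=b/\kappa_p .
\]
With $u=a+w/2$, the condition $a(a+w)^T<0$ becomes $|u|<|w|/2$. The terms odd in $u$ integrate to zero over this ball. By rotational invariance,
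\begin{align*}
\E\int_{|u|<|w|/2}-a^T(a+w)\,du
&=\E\int_{|u|<|w|/2}\Big(\frac{w^Tw}4-u^Tu\Big)du\\
&=\frac{2V_p}{p(p+2)}\,\E|w/2|^{p+2}\,I=\kappa_pI,
\end{align*}
where we used $V_p=\pi^{p/2}/\Gamma(p/2+1)$ and $\E|w/2|^{p+2}=p!/\Gamma(p/2)$. Dominated convergence gives $\E\psi_{12}=\sigma^{p+2}\big(bR^{-T}(I+T)+o(1)\big)$.

A borderline pair has $|a(a+w)^T|\le C\sigma|a||a+w|$. For small $\sigma$ this forces $|a|^2+|a+w|^2\le2|w|^2$, and as $\sigma\to0$ the set of such $a$ shrinks to a sphere. Dominated convergence gives $\E\chi_{12}=o(\sigma^{p+2})$, which proves the first claim.

Given $x_1$ and all the noise, the density of $a$ is still at most $C\sigma^p$, and $\psi_{12},\psi_{13}$ are independent. Hence $\E\|\psi_{12}\|^2\le C\sigma^{p+4}$ and $\E\|\psi_{12}\|\|\psi_{13}\|\le C\sigma^{2p+4}$. Each entry of $n^{-1}\sum\psi_{ij}$ therefore has variance at most $C\sigma^{p+4}(1+\lambda)=o(\sigma^2/n)$.
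\end{proof}

\begin{lemma}\label{l:dense}
If $\lambda\to\infty$, then $\min_\Pi\|Y_2-\Pi Y_1R\|_F^2=o_P(n\sigma^2)$.
\end{lemma}
\begin{proof}
Let $a_i=y_{1i}R$ and $w_i=(y_{2i}-a_i)/\sigma$. Translation is continuous in $L^1$, and $w_1$ is symmetric and independent of $x_1$. So both $(a_1,w_1)$ and $(y_{21},-w_1)$ converge in total variation to $(x_1R,w_1)$. Consequently the total variation distance between $(a_1,y_{21})$ and $(y_{21},a_1)$ tends to zero.

Fix $h>0$ and partition $\mathbb R^p$ into cubes of side $h\sigma$. Say that $i$ has type $(u,v)$ if $a_i$ lies in the cube $u$ and $y_{2i}$ in the cube $v$, and let $n_{uv}$ count these indices. For $u\ne v$, transpose as many indices of type $(u,v)$ as possible with indices of type $(v,u)$, and fix all other indices. Transposed indices and indices of type $(u,u)$ have squared residual at most $ph^2\sigma^2$.

The number of remaining indices is $\frac12\sum_{u,v}|n_{uv}-n_{vu}|$. By the first paragraph, its mean is at most $o(n)+\sum_{u,v}\E|n_{uv}-\E n_{uv}|$. For fixed $r$, only $O(\sigma^{-p})$ types are compatible with $|a_1|\le r$ and $|w_1|\le r$. By the Cauchy--Schwarz inequality they contribute $O(\sqrt{n\sigma^{-p}})=o(n)$ to the last sum. The other types contribute at most $2n\Pr(\max\{|a_1|,|w_1|\}>r)$. Letting $r\to\infty$ shows that $o_P(n)$ indices remain. Since $\sum_i|w_i|^4=O_P(n)$, their squared residuals total $o_P(n\sigma^2)$. As $h$ was arbitrary, the lemma follows.
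\end{proof}

\end{document}
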